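# THE WORST-CASE RATIO OF THE ORDER $r$ LASSERRE BOUNDS FOR THE CHROMATIC AND FRACTIONAL CHROMATIC NUMBERS IS LINEAR IN $r$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gvozdenović and Laurent introduced an operator $\Psi$ which turns upper bounds on the stability number into lower bounds on the chromatic number. They proved that it sends the theta number to the theta number of the complement, rounded up. Equivalently, their semidefinite hierarchies $\Psi_{las^{(r)}}(G)$, converging to $\chi(G)$, and $\psi^{(r)}(G)$, converging to the fractional chromatic number $\chi^*(G)$, agree up to rounding at order $r=1$. We extend this comparison to all orders, by showing that $\Psi_{las^{(r)}}(G)\le Cr\,\psi^{(r)}(G)$ for every graph $G$ and every $r\ge1$, with an absolute constant $C$. The factor $r$ is best possible: for every $r$ there is a graph with $\chi^*(G)\le4$ and $\Psi_{las^{(r)}}(G)\ge r$. It follows that a Lasserre solution for stable sets with all marginals at least $1/k$ yields a solution of the same order for exact coloring with $O(rk)$ colors. It also follows that order $\Omega(k)$ is needed to reach the chromatic number of the Kneser graph $K(3k,k)$.

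**Key words.** chromatic number, fractional chromatic number, Lasserre hierarchy, sums of squares, Kneser graph

**AMS subject classifications.** 05C15, 90C22, 90C27

## 1. Introduction

A graph $G$ with $n$ nodes is $l$-colorable precisely when the Cartesian product $G_l:=K_l\square G$ has a stable set of size $n$. Starting from this, Gvozdenović and Laurent [5] associate with an upper bound $\beta$ on the stability number the parameter $\Psi_\beta(G)$, the least $l$ with $\beta(G_l)=n$. Their main theorem on this operator [5, Theorem 2.3] evaluates it on the classical bounds. For the theta number it gives
$$\Psi_\vartheta(G)=\lceil\vartheta(\overline G)\rceil. \tag{1.1}$$

The theta number is the first member of Lasserre's hierarchy $las^{(r)}$ [8], from which two hierarchies for coloring are derived in [5]. The bounds $\psi^{(r)}(G)$ describe a single color class and converge to $\chi^*(G)$. The stronger bounds $\Psi_{las^{(r)}}(G)$ describe all color classes together and converge to $\chi(G)$. (See [4] for a further study of both and of their noncommutative analogues.) Relation (1.1) says that at order 1 the second hierarchy gains only a rounding over the first.

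In this paper we determine, up to an absolute constant, the largest factor that it can gain at order $r$:
$$\frac r4\ \le\ \sup_G\ \frac{\Psi_{las^{(r)}}(G)}{\psi^{(r)}(G)}\ \le\ 30000\,r\qquad(r\ge1). \tag{1.2}$$
The two bounds are compared at the same order, and the number of nodes does not appear. By contrast, the ratio $\chi(G)/\chi^*(G)$ of the two limits is unbounded. It is at most $1+\ln n$ [9], and it has order $\log n$ for suitable Kneser graphs [10].

The closest earlier result we know is due to Kothari and Manohar [7, Theorem 2]. They start from a degree $D$ pseudo-expectation for stable sets whose marginals are at least $1/k$ and whose least nontrivial eigenvalue is at least $\lambda>0$. They obtain a pseudo-expectation of degree $1+D/2$ for coloring with $O(kD\log(n^D/\lambda))$ colors, in the weak formulation where a node may have several colors. They ask for an extension to the exact formulation, which is the one defining $\Psi_{las^{(r)}}$. Lower bounds for coloring the random graph $G(n,1/2)$ were later proved directly by Potechin and Xu [11]. Our result gives the general reduction for the exact formulation. It needs no eigenvalue hypothesis, preserves the degree, and has no logarithmic factor.

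As in [7], we use independent copies of a solution for stable sets. With only $O(r\psi^{(r)}(G))$ copies, a node stays uncolored with a probability that does not tend to zero with $n$, so this error cannot be removed by a union bound. We work instead on the dual side. We show that any certificate of non-colorability can be replaced by one whose norm is smaller by a fixed factor, although all certificates have norm at least 1. The estimate that removes the dependence on $n$ (Lemma 3.3) adapts an argument of Anshu, Ben-David and Kundu [1] on approximate degree and fractional block sensitivity. We also use a standard symmetry reduction (Lemma 4.4), in the spirit of [3, 12].

**Contents of the paper.** Section 2 states the main theorem and its consequences, and translates the semidefinite programs into probabilistic language. Section 3 contains three estimates for polynomials. The upper bound in (1.2) is proved in Section 4. The lower bound is proved in Section 5, where we also indicate what remains open.

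**Notation.** Throughout, $G=(V,E)$ is a graph with $n\ge1$ nodes, and $\mathcal P_k(V)$ is the family of subsets of $V$ of size at most $k$. We write $[L]:=\{1,\dots,L\}$ and $[L]_*:=[L]\cup\{*\}$. The elements of $[L]$ are *colors* and $*$ is the *blank*. The group $\mathrm{Sym}(L)$ permutes the colors and fixes the blank. We set $(s)_k:=s(s-1)\cdots(s-k+1)$. The Kneser graph $K(a,k)$ has the $k$-subsets of $[a]$ as nodes, with disjoint sets adjacent.

## 2. Comparing the Two Hierarchies

### 2.1. The main theorem

For $x\in\mathbb R^{\mathcal P_{2r}(V)}$ let $M_r(x):=(x_{I\cup J})_{I,J\in\mathcal P_r(V)}$. The parameters under study are
$$las^{(r)}(G):=\max\ \sum_{v\in V}x_v\quad\text{s.t. } M_r(x)\succeq0,\ x_\emptyset=1,\ x_{uv}=0\ (uv\in E), \tag{2.1}$$
$$\psi^{(r)}(G):=\min\ x_\emptyset\quad\text{s.t. } M_r(x)\succeq0,\ x_v=1\ (v\in V),\ x_{uv}=0\ (uv\in E), \tag{2.2}$$
$$\Psi_{las^{(r)}}(G):=\min\{l\ge1\mid las^{(r)}(G_l)=n\}.$$

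The following facts are proved in [5, Theorems 2.3, 3.1 and Proposition 3.4]:
$$\psi^{(r)}(G)\le\chi^*(G),\qquad \psi^{(r)}(G)\le\Psi_{las^{(r)}}(G),\qquad \Psi_{las^{(1)}}(G)=\lceil\psi^{(1)}(G)\rceil. \tag{2.3}$$
Moreover, $\psi^{(r)}(G)=n/las^{(r)}(G)$ when $G$ is vertex-transitive.

**Theorem 2.1.** *Set $C:=30000$. The following holds for every integer $r\ge1$.*

*(a) Every graph $G$ satisfies $\Psi_{las^{(r)}}(G)\le Cr\,\psi^{(r)}(G)$.*

*(b) There is a graph $G$ with $\psi^{(r)}(G)\le\chi^*(G)\le4$ and $\Psi_{las^{(r)}}(G)\ge r$.*

We have not tried to optimize $C$. We first record some consequences.

**Corollary 2.2.**

*(a) If $G$ is vertex-transitive, then $n\le las^{(r)}(G)\,\Psi_{las^{(r)}}(G)\le Crn$.*

*(b) If (2.1) has a feasible solution with $x_v\ge1/k>0$ for all $v$, then $\Psi_{las^{(r)}}(G)\le Crk$.*

*(c) If $\Psi_{las^{(r)}}(G)=\chi(G)$, then $r\ge\chi(G)/(C\chi^*(G))$. For $G=K(a,k)$ with $a\ge2k$, this gives $r\ge k(a-2k+2)/(Ca)$.*

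*Proof.* Part (a) and the first claim of (c) follow from the theorem and the facts above. For Kneser graphs, use $\chi^*(K(a,k))\le a/k$ and Lovász's theorem $\chi(K(a,k))=a-2k+2$ [10].

For (b), set $x'_I:=x_I\prod_{v\in I}(kx_v)^{-1}$. Then $M_r(x')$ is the entrywise product of $M_r(x)$ and the moment matrix of a product distribution on $\{0,1\}^V$. Hence $kx'$ is feasible for (2.2), and $\psi^{(r)}(G)\le k$. ∎

For $r=1$, Theorem 2.1(a) follows from (2.3), since $\psi^{(1)}(G)\ge1$, and part (b) is trivial. From now on we fix
$$r\ge2,\qquad d:=2r.$$

### 2.2. Pseudo-colorings

Let $A$ be a finite set of labels. A *pattern* of size $|I|$ is a map $a:I\to A$ with $I\subseteq V$. Its *indicator* is the function $x\mapsto\mathbf 1[x_I=a]$ on $A^V$. Let $\mathcal F_k(A)$ be the real span of the indicators of patterns of size at most $k$.

A *pseudo-labeling* $\xi$ with labels in $A$ is a linear functional $f\mapsto\mathbb Ef(\xi)$ on $\mathcal F_d(A)$ such that
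$$\mathbb E1=1,\qquad \mathbb Ef(\xi)^2\ge0\quad(f\in\mathcal F_r(A)).$$
We extend it linearly to complex functions and write $\Pr$ for its value on indicators of events.

On any set of at most $r$ nodes, $\xi$ is an ordinary probability distribution. In particular this is so on every edge. Moreover,
$$|\Pr[\xi_I=a]|\le\Pr[\xi_J=a_J]^{1/2}\le1\qquad(J\subseteq I,\ |J|\le r,\ |I|\le d). \tag{2.4}$$
To see this, split $I$ into two sets of size at most $r$, one containing $J$, and apply the Cauchy–Schwarz inequality.

We use two standard constructions.

- *Independent products.* Let $\xi,\eta$ have labels in $A,B$. Since $\mathcal F_k(A\times B)\subseteq\mathcal F_k(A)\otimes\mathcal F_k(B)$, and tensor products of positive semidefinite forms are positive semidefinite, the product functional is a pseudo-labeling $(\xi,\eta)$. We then call $\xi,\eta$ *independent*. For $f\in\mathcal F_r(A\times B)$, the function $\bar f(x):=\mathbb Ef(x,\eta)$ lies in $\mathcal F_r(A)$. Expanding $\mathbb E(f-\bar f)^2\ge0$ gives
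$$\mathbb E\bar f(\xi)^2\le\mathbb Ef(\xi,\eta)^2. \tag{2.5}$$
- *Local rules.* If each node applies a map $A\to B$ to its own label, the outcome is a pseudo-labeling, since such a substitution sends $\mathcal F_k(B)$ into $\mathcal F_k(A)$. By convexity, the family of maps may also be chosen at random, independently of $\xi$.

An *$L$-pseudo-coloring* is a pseudo-labeling $\sigma$ with labels in $[L]_*$ such that $\Pr[\sigma_u=\sigma_v=c]=0$ for all $uv\in E$ and $c\in[L]$. It is *full* if $\Pr[\sigma_v=*]=0$ for all $v$. A *palette* for $\sigma$ is a set of colors containing all its non-blank labels.

A pattern is *defective* if it contains a blank or a monochromatic edge. By (2.4), a pattern of size at most $d$ with a monochromatic edge has probability zero under every pseudo-coloring. Under a full one, this holds for every defective pattern of size at most $d$.

We write $\sigma\triangleright\tau$ for the labeling equal to $\sigma_v$ when $\sigma_v\ne*$, and to $\tau_v$ otherwise. This operation is associative. If $\sigma,\tau$ are independent pseudo-colorings with disjoint palettes, then $\sigma\triangleright\tau$ is a pseudo-coloring.

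For $F\in\mathcal F_d([L]_*)$ define the seminorm
$$\|F\|_L:=\sup\{|\mathbb EF(\sigma)|\ :\ \sigma\text{ is an $L$-pseudo-coloring}\}.$$
It is finite by (2.4).

**Lemma 2.3.**

*(a) We have $las^{(r)}(G_l)=n$ if and only if $G$ has a full $l$-pseudo-coloring.*

*(b) For $b:=\lceil13\psi^{(r)}(G)\rceil$, there is a $b$-pseudo-coloring $\eta$ with $\Pr[\eta_v=*]\le2^{-18}$ for all $v$.*

*Proof.* (a) An $l$-pseudo-coloring $\sigma$ gives the feasible solution
$$y_U:=\Pr[\sigma_v=c\text{ for all }(c,v)\in U]$$
of (2.1) for $G_l$. Its value is $n-\sum_v\Pr[\sigma_v=*]$.

Every feasible $y$ arises in this way. Indeed, the indicators of blank-free patterns of size at most $k$ form a basis of $\mathcal F_k([l]_*)$, so $y$ defines a functional on $\mathcal F_d([l]_*)$. The condition $M_r(y)\succeq0$ forces $y_U=0$ whenever $U$ contains an edge of $G_l$. Hence the matrix of this functional on products of basis elements of $\mathcal F_r([l]_*)$ is a principal submatrix of $M_r(y)$. The claim follows, as the maximum in (2.1) is attained.

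(b) Put $\psi:=\psi^{(r)}(G)$. Dividing an optimal solution of (2.2) by $\psi$ gives a 1-pseudo-coloring in which each node is colored with probability $1/\psi$. Combine $b$ independent copies, with different colors, by $\triangleright$. A node stays blank with probability $(1-1/\psi)^b\le e^{-13}<2^{-18}$. ∎

## 3. Three Estimates for Polynomials

### 3.1. Extrapolation

**Lemma 3.1.** *Let $x_0<\dots<x_k$ be equally spaced reals, $k\ge1$. Let $z\in\mathbb C$ satisfy $|z-x_j|\le K(x_k-x_0)$ for all $j$. There are scalars $\lambda_j$, real if $z$ is real, with $\sum_j|\lambda_j|\le(6K)^k$ and $p(z)=\sum_j\lambda_jp(x_j)$ for all polynomials $p$ of degree at most $k$.*

*Proof.* The Lagrange coefficients satisfy $|\lambda_j|\le(Kk)^k/(j!(k-j)!)$. These bounds sum to $(2Kk)^k/k!\le(2eK)^k$. ∎

We will apply this twice to the size of a random set. If $R$ is a uniformly random $s$-subset of an $N$-set, and $B'\subseteq B$ are fixed subsets, then
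$$\Pr[R\cap B=B']=\frac{(s)_{|B'|}\,(N-s)_{|B|-|B'|}}{(N)_{|B|}}\qquad(0\le s\le N). \tag{3.1}$$
This is a polynomial in $s$ of degree at most $|B|$.

Extrapolation also lets the nodes choose their colors with complex weights. Given $w=(w_v)_{v\in V}$ with $w_v\in\mathbb C^L$, put $w_v(*):=1-\sum_{c\in[L]}w_v(c)$ and
$$F[w]:=\sum_{x\in[L]_*^V}F(x)\prod_{v\in V}w_v(x_v).$$
If $F$ is the indicator of a pattern $a$ on $I$, then $F[w]=\prod_{v\in I}w_v(a_v)$. So for $F\in\mathcal F_d([L]_*)$, the expression $F[w]$ is a polynomial of degree at most $d$ in $w$.

**Lemma 3.2.** *Let $\xi$ be a pseudo-labeling. For each $v$, let $w_v\in\mathbb C^L$ be a function of $\xi_v$ with $\sum_{c\in[L]}|w_v(c)|\le4$. Assume that for each edge $uv$, the supports of $w_u$ and $w_v$ in $[L]$ are disjoint with probability 1. Then*
$$|\mathbb EF[w]|\le2^{22d}\|F\|_L\qquad(F\in\mathcal F_d([L]_*)).$$

*Proof.* Take the positive and negative parts of the real and imaginary parts of the color weights. This gives $w=\sum_{k=0}^3\mathrm i^kw^{(k)}$ with $w^{(k)}\ge0$ and $\sum_k\sum_{c\in[L]}w_v^{(k)}(c)\le4\sqrt2<6$. Consider the polynomial
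$$p(t_0,\dots,t_3):=\mathbb EF\Big[\sum_kt_kw^{(k)}\Big],$$
which has degree at most $d$.

For $t\in[0,1/6]^4$, the weights at each node form a probability distribution on $[L]_*$. Let the nodes sample from these distributions independently. By the assumption on supports, this local rule produces an $L$-pseudo-coloring. Thus $|p|\le\|F\|_L$ on $[0,1/6]^4$.

Applying Lemma 3.1 with $K=7$ in each variable gives $|p(1,\mathrm i,-1,-\mathrm i)|\le42^{4d}\|F\|_L$. Finally, $42^4<2^{22}$. ∎

### 3.2. Sparse pseudo-labelings

The next lemma says that a bounded function of low degree is hardly affected by a change which is unlikely at each node. The changes at different nodes may be arbitrarily correlated. The device of composing with a Chebyshev polynomial comes from [1, Lemma 28]; we adapt it to pseudo-labelings.

We use Markov's inequality (see [2]): a polynomial $h$ of degree at most $k$ satisfies $|h'(0)|\le2k^2\max_{[0,1]}|h|$. The complex case follows from the real one by rotating and taking real parts.

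**Lemma 3.3.** *Let $0\in A$, and let $H$ be a complex linear combination of elements of $\mathcal F_d(A)$. Assume that $H(0,\dots,0)=0$ and that $|\mathbb EH(\zeta)|\le B$ for every pseudo-labeling $\zeta$ with labels in $A$. Let $0<p\le1$, and let $\xi$ be a pseudo-labeling with $\Pr[\xi_v\ne0]\le p$ for all $v$. Then*
$$|\mathbb EH(\xi)|\le6d^2pB.$$

*Proof.* Let $T_q$ be the Chebyshev polynomial of degree $q$, and set
$$P(t):=\tfrac12\Big(1-T_q\big(1-2t\sin^2\tfrac{\pi}{2q}\big)\Big).$$
Then $P(0)=0$, $P(1)=1$, and $0\le P\le1$ on $[0,2q^2/5]$. Let $P_1(t):=P(t)/t$, a polynomial of degree $q-1$.

Take $M:=\lceil q^2/(3p)\rceil$ independent copies $\xi^1,\dots,\xi^M$ of $\xi$. Call $v$ *overloaded* if $\xi_v^i\ne0$ for more than $2q^2/5$ indices $i$. The number of such indices is binomial with mean at most $q^2/3+1$. So the probability that $v$ is overloaded tends to 0 as $q\to\infty$.

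For $z\in\{0,1\}^M$ define a pseudo-labeling $\zeta^z$ by the following local rule. An overloaded node takes the label 0. Any other node $v$ computes
$$N_v:=\sum_iz_i\mathbf 1[\xi_v^i\ne0].$$
It then copies the label $\xi_v^i$ with probability $z_i\mathbf 1[\xi_v^i\ne0]P_1(N_v)$, for each $i$, and takes the label 0 with the remaining probability $1-P(N_v)$. Different nodes choose independently.

These probabilities are polynomials of degree at most $q$ in $z$. Hence $\mathbb EH(\zeta^z)$ is a polynomial of degree at most $dq$ in $z$. Let $h(s)$ be its average when the $z_i$ are independent and equal to 1 with probability $s$. Then $\deg h\le dq$ and $|h|\le B$ on $[0,1]$.

For $z=0$ all labels are 0, where $H$ vanishes. By symmetry among the copies, it follows that $h'(0)=M\,\mathbb EH(\zeta^{(1,0,\dots,0)})$. Markov's inequality yields
$$|\mathbb EH(\zeta^{(1,0,\dots,0)})|\le2d^2q^2B/M\le6d^2pB.$$

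Now $\zeta^{(1,0,\dots,0)}$ is $\xi^1$ with the overloaded nodes reset to 0. Consider the pseudo-labeling that records $\xi^1_v$ and whether $v$ is overloaded. Its label set $A\times\{0,1\}$ does not depend on $q$. By (2.4), the probability of each pattern of size at most $d$ with an overloaded node tends to 0. Therefore $\mathbb EH(\zeta^{(1,0,\dots,0)})\to\mathbb EH(\xi)$ as $q\to\infty$. ∎

## 4. The Upper Bound for $\Psi_{las^{(r)}}(G)$

Throughout this section, $b$ and $\eta$ are as in Lemma 2.3(b).

### 4.1. Filling the blank nodes

Let $m$ be a positive multiple of 8. Take independent copies $\eta^1,\dots,\eta^m$ of $\eta$ on disjoint palettes of size $b$. Call a node *bad* if it is blank in more than $m/4$ copies, and *good* otherwise. Bad nodes receive the label $*$. Each good node $v$, independently of the others, picks a uniformly random $i$ with $\eta_v^i\ne*$ and takes the color $\eta_v^i$.

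We call the resulting pseudo-coloring $\varphi$ an *$m$-filling*. It has a palette of size $mb$, and
$$\Pr[\varphi_v=*]\le2^m2^{-18m/4}\le2^{-m}. \tag{4.1}$$

We first show that it hardly matters how the nodes left blank by a filling are colored afterwards. Lemma 3.3 does not apply directly, because the set of bad nodes is correlated with the colors of the good nodes. We deal with this by a Taylor expansion, in which each term of low degree sees the colors of only a few copies.

**Proposition 4.1.** *Let $\sigma,\varphi,\tau$ be independent $L$-pseudo-colorings with pairwise disjoint palettes, where $\varphi$ is an $m$-filling. For every $F\in\mathcal F_d([L]_*)$,*
$$|\mathbb EF(\sigma\triangleright\varphi\triangleright\tau)-\mathbb EF(\sigma\triangleright\varphi)|\le2^{24d-m/8}\|F\|_L.$$

*Proof.* For $z\in\mathbb C^m$ with all $|z_i|\le2$, define color weights $w_v,w'_v\in\mathbb C^L$ as follows. Color weights that are not mentioned are zero.

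- If $\sigma_v\ne*$, both put weight 1 on $\sigma_v$.
- If $\sigma_v=*$ and $v$ is good, then for each $i$ with $\eta_v^i\ne*$, both put on the color $\eta_v^i$ the weight
$$\frac{z_i}{m-\sum_{j:\,\eta_v^j=*}z_j}.$$
- If $\sigma_v=*$ and $v$ is bad, then $w_v$ puts weight 1 on $\tau_v$ provided $\tau_v\ne*$, while $w'_v=0$.

Set $\Phi(z):=\mathbb E(F[w]-F[w'])$. The difference to be bounded is $\Phi(1,\dots,1)$.

At a good node the denominator has modulus at least $m-2(m/4)=m/2$. So $\Phi$ is holomorphic on a neighborhood of the closed polydisc of radius 2, and the moduli of the color weights at a node sum to at most 4. The support condition of Lemma 3.2 holds because the palettes are disjoint. Hence, on this polydisc,
$$|\Phi(z)|\le B:=2\cdot2^{22d}\|F\|_L. \tag{4.2}$$

We claim that a much better bound holds when $z$ has small support:
$$|\Phi(z)|\le6d^2\,2^{-10m/8}B\qquad\text{if at most $m/8$ coordinates of $z$ are nonzero.} \tag{4.3}$$

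Let $S$ be the support of $z$. The copies $\eta^i$ with $i\notin S$ then affect the weights only by deciding which nodes are bad. Let $\xi_v$ be the number of $i\notin S$ with $\eta_v^i=*$ if this number exceeds $m/8$, and let $\xi_v:=0$ otherwise. Then
$$\Pr[\xi_v\ne0]\le2^m2^{-18m/8}=2^{-10m/8}.$$
Since $|S|\le m/8$, the node $v$ is bad if and only if
$$\xi_v+|\{i\in S:\eta_v^i=*\}|>m/4. \tag{4.4}$$

For $x\in\{0,\dots,m\}^V$, declare a node bad according to (4.4), with $x_v$ in place of $\xi_v$. Let $H(x)$ be the resulting expectation of $F[w]-F[w']$ over $\sigma$, $\tau$ and $(\eta^i)_{i\in S}$. Then $H$ is a complex combination of elements of $\mathcal F_d(\{0,\dots,m\})$, and $\Phi(z)=\mathbb EH(\xi)$ by independence.

For $x=0$ no node is bad, so $H(0)=0$. Whatever $x$ is, the denominators have modulus at least $m-2|S|\ge m/2$. Thus, for every pseudo-labeling $\zeta$, Lemma 3.2 applies to the independent product of $\zeta,\sigma,\tau,(\eta^i)_{i\in S}$ and gives $|\mathbb EH(\zeta)|\le B$. Now (4.3) follows from Lemma 3.3.

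Write $\Phi(z)=\sum_\alpha c_\alpha z^\alpha$. If $|\alpha|\le m/8$, then $c_\alpha$ is also a Taylor coefficient of the restriction of $\Phi$ to the coordinates in the support of $\alpha$. By Cauchy's estimate, $|c_\alpha|$ is at most the right-hand side of (4.3). There are $\binom{m+m/8}{m}\le2^{9m/8}$ such $\alpha$.

For the higher terms, apply Cauchy's estimate and (4.2) to $t\mapsto\Phi(t,\dots,t)$. This gives $|\sum_{|\alpha|=k}c_\alpha|\le2^{-k}B$ for every $k$. Altogether,
$$|\Phi(1,\dots,1)|\le6d^22^{-m/8}B+\sum_{k>m/8}2^{-k}B=(6d^2+1)2^{-m/8}B.$$
The result follows since $2(6d^2+1)\le2^{2d}$ for $d\ge4$. ∎

### 4.2. Functions supported on defective patterns

For the rest of the section we fix
$$m:=264d=528r,\qquad l:=4mb. \tag{4.5}$$
Write $\mathcal F_k:=\mathcal F_k([l]_*)$. Let $\mathcal D_k\subseteq\mathcal F_k$ be the span of the indicators of defective patterns of size at most $k$. These spaces are invariant under $\mathrm{Sym}(l)$, and $\mathcal D_r\mathcal F_r\subseteq\mathcal D_d$. We call a function *symmetric* if it is $\mathrm{Sym}(l)$-invariant, and write $f^{\rm sym}$ for the average of $f$ over this group.

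Let $W\in\mathcal D_d$ be symmetric. By averaging, we can write $W=\sum_{|I|\le d}W_I$, where $W_I$ is symmetric, depends only on the labels in $I$, and vanishes on non-defective patterns.

Since $d\le l$, each $W_I$ extends to patterns on $I$ with arbitrary positive integers as colors: rename the colors injectively into $[l]$ and evaluate. This defines $W$ for any number of colors. The extended $W_I$ take the same finitely many values as before, and still vanish on non-defective patterns.

**Lemma 4.2.** *For symmetric $W\in\mathcal D_d$ and $L\ge l$, we have $\|W\|_L\le(6L/l)^d\|W\|_l$.*

*Proof.* Let $\sigma$ be an $L$-pseudo-coloring. Keep a uniformly random set of $s$ colors, replace all other colors by $*$, and let $p(s)$ be the resulting expectation of $W$. By (3.1), $p$ is a polynomial of degree at most $d$, and $p(L)=\mathbb EW(\sigma)$. For integers $0\le s\le l$, renaming the kept colors shows that $|p(s)|\le\|W\|_l$. Apply Lemma 3.1 with the integer points $jl/d$ $(0\le j\le d)$ and $K=L/l$. ∎

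**Proposition 4.3.** *Let $W\in\mathcal D_d$ be symmetric. Let $\sigma,\varphi$ be independent $l$-pseudo-colorings with disjoint palettes, where $\varphi$ is an $m$-filling. Then*
$$|\mathbb EW(\sigma\triangleright\varphi)|\le2^{-5d}\|W\|_l.$$

*Proof.* Set $\varphi_0:=\varphi$. For $j\ge1$, let $\varphi_j$ be a $2^jm$-filling on new colors, independent of everything before it. Put $\rho_{-1}:=\sigma$ and $\rho_j:=\rho_{j-1}\triangleright\varphi_j$. For $j\ge0$, the pseudo-coloring $\rho_j$ uses at most $l+(2^{j+1}-2)mb\le2^jl$ colors.

We first check that $\mathbb EW(\rho_j)\to0$. Only patterns containing a blank contribute to $\mathbb EW_I(\rho_j)$, and there are at most $(2^jl+1)^d$ of them. By (2.4) and (4.1), each has probability at most $2^{-2^{j-1}m}$ in absolute value. As $W_I$ is bounded independently of $j$, the limit is 0.

Next apply Proposition 4.1 to $\rho_{j-1},\varphi_j,\varphi_{j+1}$ with $L=2^{j+1}l$, followed by Lemma 4.2. Using $m/8=33d$ and $2^j\ge j+1$, we obtain for $j\ge0$
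$$|\mathbb EW(\rho_{j+1})-\mathbb EW(\rho_j)|\le2^{24d-33\cdot2^jd}(12\cdot2^j)^d\|W\|_l\le2^{-j}12^d2^{-9d}\|W\|_l.$$
Summing over $j$ gives $|\mathbb EW(\rho_0)|\le2\cdot12^d2^{-9d}\|W\|_l$. Finally, $2\cdot12^d\le2^{4d}$ for $d\ge4$. ∎

### 4.3. Shrinking a certificate

Let $\Gamma\le\mathrm{Sym}(l)$ be the subgroup fixing each of the colors $1,\dots,r$. A *certificate* is a function of the form
$$W=\Big(1+\sum_{i=1}^kf_i^2\Big)^{\rm sym}\in\mathcal D_d,\qquad\text{with $\Gamma$-invariant } f_1,\dots,f_k\in\mathcal F_r. \tag{4.6}$$
Evaluating at the all-blank labeling shows that every certificate has $\|W\|_l\ge1$.

**Lemma 4.4.** *If $G$ has no full $l$-pseudo-coloring, then a certificate exists.*

*Proof.* In the space of symmetric elements of $\mathcal F_d$, consider the convex cone of all functions $(\sum_if_i^2)^{\rm sym}+D$, with $\Gamma$-invariant $f_i\in\mathcal F_r$ and symmetric $D\in\mathcal D_d$. Suppose there is no certificate. Then this cone misses $-1$, so some nonzero linear functional is nonnegative on it. Composing with symmetrization gives a nonzero invariant functional $\Lambda$ on $\mathcal F_d$. It vanishes on $\mathcal D_d$, and $\Lambda(f^2)\ge0$ for all $\Gamma$-invariant $f\in\mathcal F_r$.

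Represent the form $(f,g)\mapsto\Lambda(fg)$ on $\mathcal F_r$ by a self-adjoint operator, using the standard inner product of functions. Let $\Pi$ be the orthogonal projection onto the sum of its negative eigenspaces. Then $\Pi$ commutes with $\mathrm{Sym}(l)$. If $f$ is $\Gamma$-invariant, then so is $\Pi f$, which forces $\Pi f=0$. The indicator of any pattern of size at most $r$ becomes $\Gamma$-invariant after a permutation of the colors. Hence $\Pi=0$, and the form is positive semidefinite.

The Cauchy–Schwarz argument for (2.4) shows that $|\Lambda|\le\Lambda(1)$ on indicators of patterns of size at most $d$. Thus $\Lambda(1)>0$, and $\Lambda/\Lambda(1)$ is a full $l$-pseudo-coloring. ∎

We now modify the functions $f_i$ so that they are controlled by their values on colorings that have been filled. Fix an $m$-filling $\varphi$ with palette $[l/4]$.

A *plan* of size $s$ is a pair $p=(R,\iota)$, where $R\subseteq[l]$ has size $s$ and $\iota:[l/4]\to R$ is injective. It is *admissible* if $R\cap[r]=\emptyset$. For a labeling $x$, let $x^{-R}$ be obtained by replacing the colors in $R$ by $*$, and set
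$$x^p:=x^{-R}\triangleright\iota(\varphi),\qquad\text{where }\iota(*):=*.$$
We define $\sigma^p$ in the same way for a pseudo-coloring $\sigma$, taking $\varphi$ independent of $\sigma$.

For $f\in\mathcal F_r$ and an integer $s$ with $l/4\le s\le l/2$, let $\Theta_sf(x)$ be the average of $\mathbb Ef(x^p)$ over the admissible plans of size $s$. Then $\Theta_sf\in\mathcal F_r$.

Consider the integers $s_j:=l/4+jl/(4r)$ for $0\le j\le r$. Lemma 3.1, with $z=0$ and $K=2$, gives real coefficients $\lambda_j$ with $\sum_j\lambda_j=1$ and $\sum_j|\lambda_j|\le12^r$. Define
$$\Theta:=\sum_{j=0}^r\lambda_j\Theta_{s_j}.$$

**Lemma 4.5.** *If $f\in\mathcal F_r$ is $\Gamma$-invariant, then $\Theta f$ is $\Gamma$-invariant and $\Theta f-f\in\mathcal D_r$.*

*Proof.* A permutation $\pi$ of the colors acts on plans by $\pi p:=(\pi R,\pi\circ\iota)$, and
$$(\pi x)^{\pi p}=\pi(x^p). \tag{4.7}$$
Since $\Gamma$ permutes the admissible plans, $\Theta f$ is $\Gamma$-invariant.

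For the second claim, by averaging over $\Gamma$ and by linearity, we may assume that $f$ depends only on the labels in a set $I$ with $|I|\le r$. The same is then true of $\Theta f$. It suffices to show that $\Theta f(x)=f(x)$ whenever $x_I$ has no blank.

Fix such an $x$, and fix the labels of $\varphi$ on $I$. Let $B$ be the set of colors outside $[r]$ occurring in $x_I$. We claim that for admissible $p$ the value $f(x^p)$ depends only on $R\cap B$. Indeed, two plans with $R\cap B=B'$ erase the same nodes of $I$. Both refill them through injections avoiding $[r]\cup(B\setminus B')$. So the two outcomes differ by a permutation that fixes this set pointwise, and such a permutation belongs to $\Gamma$.

By (3.1) with $N=l-r$, the average of $f(x^p)$ over admissible plans of size $s$ is therefore a polynomial in $s$ of degree at most $r$. At $s=0$ only the term $B'=\emptyset$ survives, and its value is $f(x)$. By the choice of the $\lambda_j$, and after averaging over $\varphi_I$, we get $\Theta f(x)=f(x)$. ∎

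**Proposition 4.6.** *For every certificate $W$ there is a certificate $W'$ with $\|W'\|_l\le(9/16)^r\|W\|_l$.*

*Proof.* Write $W=Q^{\rm sym}$ as in (4.6), with $Q=\sum_{i=0}^kf_i^2$ and $f_0=1$. Set
$$Q':=\sum_{i=0}^k(\Theta f_i)^2,\qquad W':=(Q')^{\rm sym}.$$
We have $\Theta1=1$, and Lemma 4.5 gives
$$Q'-Q=\sum_i(\Theta f_i-f_i)(\Theta f_i+f_i)\in\mathcal D_d.$$
So $W'$ is a certificate.

Take any $l$-pseudo-coloring $\sigma_0$, and let $\sigma$ be obtained from it by a uniformly random permutation of the colors. Then $\mathbb EW'(\sigma_0)=\mathbb EQ'(\sigma)\ge0$. Let $a_s$ be the average of $\mathbb EQ(\sigma^p)$ over the admissible plans of size $s$. By convexity of $f\mapsto\mathbb Ef(\sigma)^2$ and by (2.5),
$$\sum_i\mathbb E(\Theta_sf_i)(\sigma)^2\le a_s.$$
The Cauchy–Schwarz inequality now gives
$$\mathbb EQ'(\sigma)\le\Big(\sum_j|\lambda_j|\Big)\sum_j|\lambda_j|a_{s_j}\le144^r\max_ja_{s_j}. \tag{4.8}$$

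It remains to bound $a_s$ for $l/4\le s\le l/2$. Since $r\le l/4$, the proportion of plans of size $s$ that are admissible is
$$\frac{(l-s)_r}{(l)_r}\ge\Big(\frac{l-s-r}{l}\Big)^r\ge4^{-r}.$$
As $Q$ is a sum of squares, $\mathbb EQ(\sigma^p)\ge0$ for every plan. Hence $a_s$ is at most $4^r$ times the average of $\mathbb EQ(\sigma^p)$ over all plans of size $s$.

The group $\mathrm{Sym}(l)$ acts transitively on these plans and leaves $\sigma$ invariant. By (4.7), the latter average therefore equals $\mathbb EW(\sigma^p)$ for any one plan $p=(R,\iota)$ of size $s$. Proposition 4.3 applies to $\sigma^{-R}$ and $\iota(\varphi)$, and shows that
$$a_s\le4^r2^{-10r}\|W\|_l.$$
Together with (4.8), this yields $\|W'\|_l\le(576/1024)^r\|W\|_l$. ∎

*Proof of Theorem 2.1(a).* If a certificate existed, repeated use of Proposition 4.6 would produce one with $\|W\|_l<1$, which is impossible. By Lemma 4.4, $G$ has a full $l$-pseudo-coloring. Lemma 2.3(a), (4.5) and $\psi^{(r)}(G)\ge1$ now give
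$$\Psi_{las^{(r)}}(G)\le l=2112\,r\,\lceil13\psi^{(r)}(G)\rceil\le30000\,r\,\psi^{(r)}(G).\qquad∎$$

## 5. Lower Bounds for Shift Graphs and Kneser Graphs

### 5.1. The factor $r$ is necessary

For $N\ge2$, let $S_N$ be the symmetric shift graph. Its nodes are the ordered pairs $(i,j)$ of distinct elements of $[N]$, and $(i,j)$ is adjacent to every node $(j,k)$.

These graphs are classical examples separating $\chi$ from $\chi^*$ (see [6] for their colorings). For $X\subseteq[N]$, the set $\{(i,j)\mid i\in X,\ j\notin X\}$ is stable. Each node lies in this set for a quarter of all $X$, so $\chi^*(S_N)\le4$. In a proper coloring, the sets of colors used on the pairs $(i,\cdot)$ are distinct for distinct $i$, so $\chi(S_N)\ge\log_2N$. The proof below carries out a version of this argument for pseudo-colorings.

*Proof of Theorem 2.1(b).* Fix $l\le r-1$. By Lemma 2.3(a), it suffices to show that $S_N$ has no full $l$-pseudo-coloring when $N$ is large. Suppose it has one, $\sigma$, for infinitely many $N$.

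For $A\subseteq[l]$, $i\in[N]$ and $\mathbf j=(j_c)_{c\in A}\in([N]\setminus\{i\})^A$, set
$$e_{i,\mathbf j}(x):=\prod_{c\in A}\mathbf 1[x_{(i,j_c)}=c].$$
Let $u_A$ be the average of $e_{i,\mathbf j}$ over all $i$ and $\mathbf j$, and let $t_A:=\mathbb Eu_A(\sigma)\in[0,1]$. Note that $t_\emptyset=1$. We claim that
$$t_A^2\le\frac1N+\sum_{c\in[l]\setminus A}t_{A\cup\{c\}}^{1/2}. \tag{5.1}$$

We have $t_A^2\le\mathbb Eu_A^2$, and the right-hand side is the average of $\mathbb E\,e_{i,\mathbf j}e_{i',\mathbf j'}$. By (2.4), the terms with $i=i'$ contribute at most $1/N$.

For $i\ne i'$, split the term according to the label $c$ of the node $(i,i')$. The patterns involved have size at most $2l+1\le d$. There are three cases.

- If $c=*$, the contribution is zero because $\sigma$ is full.
- If $c\in A$, it is zero because $(i,i')$ and $(i',j'_c)$ are adjacent.
- If $c\in[l]\setminus A$, the Cauchy–Schwarz inequality bounds it by $\big(\mathbb E\,e_{i,\mathbf j}\mathbf 1[\sigma_{(i,i')}=c]\big)^{1/2}$.

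By concavity, the last quantity has average at most $t_{A\cup\{c\}}^{1/2}$. This proves (5.1).

By downward induction on $|A|$, (5.1) implies that $t_A\to0$ as $N\to\infty$, for every $A$. This contradicts $t_\emptyset=1$. ∎

**Corollary 5.1.** *For every $r\ge2$ there are infinitely many $k$ with*
$$r\le\Psi_{las^{(r)}}(K(4k,k))\le4Cr,$$
*whereas $\chi(K(4k,k))=2k+2$.*

*Proof.* The upper bound holds for all $k$, by Theorem 2.1(a). For the lower bound, choose $N$ with $\Psi_{las^{(r)}}(S_N)\ge r$. The map
$$(i,j)\mapsto\{X\subseteq[N]\mid i\in X,\ j\notin X\}$$
is a homomorphism from $S_N$ to $K(2^N,2^{N-2})$. Duplicating ground elements gives a homomorphism to $K(4k,k)$ for every multiple $k$ of $2^{N-2}$. Full pseudo-colorings pull back along homomorphisms, which proves the claim. ∎

### 5.2. Graphs with large fractional chromatic number

Theorem 2.1 determines the order of the worst-case ratio, and this order is attained by graphs with bounded $\chi^*$. When $\chi^*$ may be large, we have the following further lower bound.

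**Proposition 5.2.** *For all integers $r\ge4$ and $q\ge1$, there is a graph $G$ with $\chi^*(G)\le4q$ and $\Psi_{las^{(r)}}(G)\ge q\log_2\lfloor\sqrt r\rfloor$.*

*Proof.* Let $N:=\lfloor\sqrt r\rfloor$. Let $G$ consist of $q$ copies of $S_N$, with all edges between distinct copies. Then $\chi^*(G)\le4q$.

Let $\sigma$ be a full $l$-pseudo-coloring of $G$, and let $u_{i,c}$ indicate that color $c$ occurs in copy $i$. A copy has at most $r$ nodes. So $u_{i,c}\in\mathcal F_r([l]_*)$, and on each copy $\sigma$ is an ordinary random proper coloring. Hence $\sum_c\mathbb Eu_{i,c}\ge\log_2N$ for every $i$.

For $i\ne i'$ we have $\mathbb Eu_{i,c}u_{i',c}=0$. Therefore, for every color $c$,
$$0\le\mathbb E\Big(1-\sum_iu_{i,c}\Big)^2=1-\sum_i\mathbb Eu_{i,c}.$$
Summing over $c$ gives $l\ge q\log_2N$. ∎

Thus, for $x,r\ge4$, the largest value of $\Psi_{las^{(r)}}(G)$ among graphs with $\psi^{(r)}(G)\le x$ is $\Omega(r+x\log r)$ and $O(rx)$. It grows linearly in each of $r$ and $x$ when the other is fixed. We have not determined its order when both tend to infinity.
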